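\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}_\tau}
\newcommand{\cL}{\mathcal{L}_\tau}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{Strong Consistency of Spectral Clustering with Arbitrary Degrees
and Many Communities, Uniformly in the Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study K-means clustering of the row-normalized eigenvectors of
the regularized graph Laplacian in degree-corrected stochastic block models.
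Suppose that the $K$ communities have comparable sizes and volumes. We show that,
outside an event of probability $C\sqrt K\sum_i\exp(-c\sigma^2d_i)$, every node is
classified correctly, simultaneously for all regularizers from zero up to the order
of the average degree. Here $d_i$ is the expected degree of node $i$, and $\sigma$ is
the smallest nonzero singular value of the population Laplacian. No restriction is
placed on $K$ or on the degree heterogeneity, the minimal degree may be far below
$\log n$, and the regularizer may be chosen from the data. The result follows from a
row-wise eigenvector bound. Under the conditions of Su, Wang and Zhang (2020), this
bound improves theirs by a factor of order at least $\sqrt K$. In the degree-corrected
planted partition model, the method attains the information-theoretic threshold
without refinement.
\end{abstract}

\section{Introduction}

Spectral clustering is a standard way to divide a network into communities. It is
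usually studied under the stochastic block model (SBM) of Holland et al.\ (1983) or
the degree-corrected SBM (DC-SBM) of Karrer and Newman (2011). Rohe et al.\ (2011),
Qin and Rohe (2013), Lei and Rinaldo (2015) and Joseph and Yu (2016) give conditions
under which the fraction of misclassified nodes vanishes. Strong consistency, or exact
recovery, asks that no node be misclassified (Bickel and Chen, 2009). Its threshold in
the SBM is due to Abbe et al.\ (2016) and Abbe and Sandon (2015). For the DC-SBM,
Gao et al.\ (2018) find the minimax error exponent and attain it with a refinement
step, and Arts (2026) studies exact recovery by profile likelihood.

Su, Wang and Zhang (2020, hereafter SWZ) prove that Laplacian spectral clustering is
strongly consistent without refinement. Their main result, Theorem 3.5, bounds the
relative error in every row of the eigenvector matrix by a multiple of
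\begin{equation}\label{eq:swz}
\eta^{\rm SWZ}=\frac{\rho_n}{\sigma_\tau^2}\sqrt{\frac{\log n}{\mu_\tau}}
\left[\Big(\frac1K+\frac{\log5}{\log n}\Big)^{1/2}\rho_n^{1/2}\vartheta^{1/4}+\rho_n+1\right].
\end{equation}
Here $\tau$ is a deterministic regularizer, $\mu_\tau$ is the minimal expected degree
plus $\tau$, and $\sigma_\tau$ is the $K$-th singular value of the population Laplacian.
The number $\rho_n\ge1$ bounds the normalized block probabilities, and $\vartheta$ is the
ratio of the largest to the smallest degree parameter. Their guarantee for K-means
requires $K^{3/2}\eta^{\rm SWZ}$ to be small.

Sharper results are now available in several settings. For two symmetric communities
without degree correction, Abbe et al.\ (2020) and Deng et al.\ (2021) reach the
information-theoretic threshold with the adjacency matrix and with the Laplacian,
respectively. Also without degree correction, Lei (2019) and Mao and Zhang (2023) let
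$K$ grow. For fixed $K$, Zhang (2024) finds the error exponent of adjacency spectral
clustering, and Zhou (2026) attains the oracle risk by likelihood-ratio rounding. With
degree correction, Jin et al.\ (2022) prove exponential error bounds for SCORE, and Liu
et al.\ (2026) derive strong consistency from a perturbation theory for heterogeneous
noise. The sharpest row-wise bound that we know for the Laplacian with heterogeneous
degrees is Theorem 3.1 of Ke and Wang (2022). It takes $\tau$ of the order of the average
degree $\bar d$ and, for comparable block probabilities, requires
$\sigma_\tau^2\bar d\gg K\log n$.

Our goal is a guarantee that involves only the individual expected degrees $d_i$ and
$\sigma=\sigma_0$. For communities whose sizes and volumes agree up to a factor
$\Lambda$, we prove that
\begin{equation}\label{eq:headline}
\PP\big(\text{some node is misclassified for some }\tau\in[0,\Lambda\bar d]\big)
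\le C\sqrt K\sum_{i=1}^ne^{-c\sigma^2d_i},
\end{equation}
where $C$ and $c$ depend only on $\Lambda$. Our work is closest to SWZ and to Ke and Wang
(2022), and it goes beyond them in four respects.

First, the results hold for all $\tau$ on a single event. SWZ select $\tau$ from the
data in their simulations, but their theorems do not cover such a choice. Inequality
\eqref{eq:headline} covers every selection rule with values in $[0,\Lambda\bar d]$.

Second, the ratio $\vartheta$ plays no role, even when $\tau=0$. The requirement that
$\mu_\tau$ be at least of order $\log n$ is replaced by a summability condition, which
lets the minimal degree diverge arbitrarily slowly.

Third, the eigenvector bound is linear in $1/\sigma$ and carries no power of $K$. In the
planted partition model with $p\asymp q\asymp p-q$, the condition $np\gtrsim K^7\log n$ of
SWZ becomes $np\gtrsim K(K+\log n)$. In the general setting of SWZ, we improve
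\eqref{eq:swz} by the factor $\rho_n/\sigma_\tau\gtrsim\sqrt K$.

Fourth, we obtain the exact constant, which SWZ leave open. In the degree-corrected
planted partition model, with growing $K$ and unbounded heterogeneity, spectral
clustering succeeds down to the information-theoretic threshold simultaneously for all
$\tau=o(\bar d)$.

Section \ref{sec:main} presents these results. Section \ref{sec:ext} treats unbalanced
communities and nodes of very small degree. Section \ref{sec:strategy} explains the proof
and its sources, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\textit{Notation.} We write $X_i$ for the $i$-th row of a matrix $X$, and $\|X\|$ and
$\|X\|_F$ for its spectral and Frobenius norms. The row vectors $e_1,\dots,e_K$ form the
standard basis of $\mathbb R^K$. A number $\Lambda\ge2$ is fixed throughout. Unless
stated otherwise, $C$ and $c$ are positive constants that depend only on $\Lambda$ and
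may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Strong consistency of spectral clustering}\label{sec:main}

\subsection{Basic setup}

The nodes are divided into $K\ge2$ communities $C_1,\dots,C_K$ of sizes $n_1,\dots,n_K$,
and $g_i$ is the community of node $i$. The adjacency matrix $A$ is symmetric with zero
diagonal. Its entries above the diagonal are independent Bernoulli variables with means
$P_{ij}$, where
\[
P_{ij}=\theta_i\theta_jB_{g_ig_j}\in[0,1]\quad\text{for all }i,j,
\]
$\theta_i>0$, and $B$ is symmetric. All parameters may depend on $n$. Put
$d_i=\sum_jP_{ij}$, $\hat d_i=\sum_jA_{ij}$, $d_{\min}=\min_id_i$ and
$\bar d=n^{-1}\sum_id_i$. The volume of $C_k$ is $\nu_k=\sum_{i\in C_k}d_i$. For $\tau\ge0$,
let $d_i^\tau=d_i+\tau$, $\mu_\tau=d_{\min}+\tau$, $\cD=\diag(d_i^\tau)$,
$D_\tau=\diag(\hat d_i+\tau)$, and
\[
L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2},\qquad \cL=\cD^{-1/2}P\cD^{-1/2}.
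\]

The algorithm is that of Qin and Rohe (2013) and SWZ. Let $\hat U$ contain orthonormal
eigenvectors for the $K$ eigenvalues of $L_\tau$ that are largest in absolute value.
Scale each nonzero row of $\hat U$ to unit length, take a global minimizer of the K-means
criterion for these rows, and assign each node to a nearest center. We say that spectral
clustering is \emph{exact at $\tau$} if $L_\tau$ is defined and the resulting partition is
$\{C_1,\dots,C_K\}$.

\subsection{Identification of the group membership}

\begin{ass}\label{ass:rank}
The matrix $B$ is nonsingular.
\end{ass}

\begin{ass}\label{ass:bal}
For all $k$ and $l$, $n_k\le\Lambda n_l$ and $\nu_k\le\Lambda\nu_l$.
\end{ass}

Define the $K\times K$ matrix $M$ by
$M_{kl}=(\nu_k\nu_l)^{-1/2}\sum_{i\in C_k,\,j\in C_l}P_{ij}$. Let $\sigma$ be its smallest
singular value and $\rho\le1$ its largest entry. Since $d_i/\theta_i$ is constant on each
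community, $P_{ij}=d_id_jM_{g_ig_j}(\nu_{g_i}\nu_{g_j})^{-1/2}$. Put
\[
\phi_i=\frac{d_i}{d_i^\tau},\qquad s_k=\sum_{i\in C_k}d_i\phi_i,\qquad
u_i=\Big(\frac{d_i\phi_i}{s_{g_i}}\Big)^{1/2},\qquad \Gamma=\diag\Big(\frac{s_k}{\nu_k}\Big),
\]
and let $U$ have rows $U_i=u_ie_{g_i}$. Direct substitution gives
\[
U^TU=I,\qquad \cL=UM_\tau U^T,\qquad M_\tau=\Gamma^{1/2}M\Gamma^{1/2}.
\]
Thus the direction of $U_i$ identifies $g_i$, as in Qin and Rohe (2013). Let $\sigma_\tau$
be the smallest singular value of $M_\tau$. It is at most one, because $\cL$ is similar to
a substochastic matrix. Under Assumption \ref{ass:bal}, $\nu_k/n_k\ge\bar d/\Lambda^2$.
Jensen's inequality for $x^2/(x+\tau)$ then gives
\begin{equation}\label{eq:s}
(1+\Lambda^2\tau/\bar d)^{-1}\le s_k/\nu_k\le1,
\end{equation}
so that $\sigma_\tau\asymp\sigma$ for $\tau\le\Lambda\bar d$.

\subsection{Uniform bound for the estimated eigenvectors}

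Let $O$ be the orthogonal polar factor of $\hat U^TU$, and let
$\gamma_i=(\hat d_i+\tau)/d_i^\tau$. Define
\[
x_i(\tau)=\frac{\gamma_i^{1/2}}{u_i}\,\hat U_iO,\qquad
y_i(\tau)=\frac1{u_i}\big[\cD^{-1/2}A\cD^{-1/2}\big]_i\,UM_\tau^{-1}.
\]
Up to the common rotation $O$, the algorithm clusters the directions of the $x_i(\tau)$.
The vector $y_i(\tau)$ is linear in the $i$-th row of $A$. In place of the usual $\log n$,
we give each node its own confidence level $\lambda_i$.

\begin{ass}\label{ass:lev}
The numbers $\lambda_i\ge1$ satisfy $\alpha:=\sum_ie^{-\lambda_i}\le1$ and, for every $i$,
\[
\lambda_i\le(1-\Lambda^{-1})d_i,\qquad
\eta_i:=\frac1\sigma\Big(\sqrt{\frac{\rho\lambda_i}{d_i}}+\frac{\lambda_i}{d_i}\Big)\le\Lambda .
\]
\end{ass}

The first inequality in the display keeps isolated nodes unlikely. The second asks only
that $\eta_i$ be bounded, so the critical regime for exact recovery is included.

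\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{ass:rank}--\ref{ass:lev} hold and that
$\eps:=(\sigma^2d_{\min})^{-1/2}\le c$. With probability at least $1-C\sqrt K\alpha$, for
all $\tau\in[0,\Lambda\bar d]$ and all $i$,
\[
\|x_i(\tau)-e_{g_i}\|\le C(\eps+\eta_i)\qquad\text{and}\qquad
\|x_i(\tau)-y_i(\tau)\|\le\frac{C}{\log(1/\eps)}.
\]
\end{thm}

The condition $\eps\le c$ contains neither $K$ nor $\log n$. It says that the signal
$\sigma$ exceeds the spectral norm of the noise by a constant factor.

\subsection{Strong consistency of the K-means algorithm}

The following elementary lemma shows that the clustering step costs no power of $K$
either.

\begin{lem}\label{lem:kmeans}
Suppose that $n_k\le\Lambda n_l$ for all $k,l$, and let $0<r\le0.01\Lambda^{-1/2}$. Let
$z_1,\dots,z_n$ lie in the unit ball of $\mathbb R^K$, and call $i$ good if
$\|z_i-e_{g_i}\|\le r$. Suppose that at most $r\min_kn_k$ indices are not good. Then the
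centers of any K-means minimizer can be labeled $\beta_1,\dots,\beta_K$ so that
$\|\beta_k-e_k\|\le4r$ for all $k$, and every good $i$ is assigned to $\beta_{g_i}$.
\end{lem}

\begin{cor}\label{cor:main}
Under Assumptions \ref{ass:rank} and \ref{ass:bal}, inequality \eqref{eq:headline} holds.
If in addition $\sigma^2d_{\min}\ge C$, then
\[
\PP\big(\text{exact at every }\tau\in[0,\Lambda\bar d]\big)\ge
1-C\sqrt K\sum_i\exp\big(-c\,d_i\min\{\sigma,\sigma^2/\rho\}\big).
\]
\end{cor}

By the Borel--Cantelli lemma, $\sigma^2d_{\min}\ge C\log n$ suffices for exact recovery
almost surely for large $n$, whatever the values of $K$ and $\vartheta$.

\begin{ex}
Let $K$ and $\sigma$ be fixed, and order the nodes by degree. Suppose that
$d_i\ge\omega_n+C\sigma^{-2}\log i$, where $\omega_n\to\infty$ arbitrarily slowly. Then the
right side of \eqref{eq:headline} tends to zero. The minimal degree may equal $\omega_n$
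while other degrees grow polynomially in $n$.
\end{ex}

\begin{ex}
Let $\theta_i=1$ and $n_k=n/K$, with probabilities $p$ within and $q<p$ between
communities. Then $\sigma=(p-q)/(p+(K-1)q)$ and $\rho=p/(p+(K-1)q)$. Corollary
\ref{cor:main} gives strong consistency when
\[
(n/K)(p-q)^2\ge C(p\log n+Kq).
\]
For $p$ bounded away from one, this is the order obtained by Chen and Xu (2016) for a
convex relaxation. When $p\asymp q\asymp p-q$ it reads $np\ge CK(K+\log n)$, whereas
Example 2.1 of SWZ requires $np\ge CK^7\log n$.
\end{ex}

\subsection{The threshold for strong consistency}

For $l\ne g_i$, let $S_{il}(\tau)=y_i(\tau)(e_{g_i}-e_l)^T$. This is a weighted count of the
edges at node $i$. For a random variable $S$, let
$J_S(s)=\sup_{t\ge0}\{-ts-\log\E e^{-tS}\}$, and write $J_{il}$ for $J_{S_{il}(\tau)}$.

\begin{thm}\label{thm:threshold}
Suppose that Assumptions \ref{ass:rank}--\ref{ass:lev} hold with $\eps\to0$,
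$\sqrt K\alpha\to0$ and $K=n^{o(1)}$. Fix $\delta\in(0,1)$. With probability tending to one,
for all $\tau\in[0,\Lambda\bar d]$,
\[
\min_{i,\,l\ne g_i}S_{il}(\tau)>\delta\ \Longrightarrow\ \text{exact at }\tau\
\Longrightarrow\ \min_{i,\,l\ne g_i}S_{il}(\tau)>-\delta .
\]
For deterministic $\tau$ in this range,
\[
1-\sum_i\sum_{l\ne g_i}e^{-J_{il}(\delta)}-o(1)\le\PP(\text{exact at }\tau)\le
\exp\Big(-\frac14\sum_i\max_{l\ne g_i}e^{-J_{il}(-\delta)}\Big)+o(1).
\]
\end{thm}

In the degree-corrected planted partition model this threshold is explicit, and no
estimator has a better one.

\begin{ass}\label{ass:pp}
The matrix $B$ has diagonal entries $p$ and off-diagonal entries $q$, with
$1<p/q\le\Lambda$. The sizes satisfy $n_k\le\Lambda n_l$, and
$\Theta_k:=\sum_{i\in C_k}\theta_i=(1+o(1))\Theta$ uniformly in $k$. With
\[
I_i=\theta_i\Theta(\sqrt p-\sqrt q)^2,\qquad I_{\min}=\min_iI_i,
\]
we have $K=o(I_{\min})$ and $K=n^{o(1)}$.
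\end{ass}

\begin{thm}\label{thm:pp}
Suppose that Assumption \ref{ass:pp} holds, and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\sum_ie^{-(1-\delta)I_i}\le1$ and $\tau_n=o(\bar d)$, then with probability
tending to one spectral clustering is exact at every $\tau\in[0,\tau_n]$.
\item[(ii)] If $\sum_ie^{-(1+\delta)I_i}\ge1$ and $p\max_i\theta_i^2\to0$, then there is a set
$\mathcal G$ of labelings, all with sizes $(1+o(1))n_k$ and masses $(1+o(1))\Theta$, for
which the following holds. For every estimator, even one that knows $\theta$, $p$ and $q$,
the probability of exact recovery averaged over $\mathcal G$ tends to zero.
\end{enumerate}
\end{thm}

The exponents $I_i$ are those in the minimax risk of Gao et al.\ (2018). Take $K=2$,
$\theta_i=1$, $p=a\log(n)/n$ and $q=b\log(n)/n$. The condition in (i) then becomes
$\sqrt a-\sqrt b>\sqrt2$, which is the threshold reached by Deng et al.\ (2021).

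\section{Extensions}\label{sec:ext}

\subsection{Communities of arbitrary sizes and volumes}

We now fix $\tau\ge0$ and drop Assumption \ref{ass:bal}. Let
$\eps_\tau=(\sigma_\tau^2\mu_\tau)^{-1/2}$.

\begin{ass}\label{ass:lev2}
The numbers $\lambda_i\ge1$ satisfy $\alpha=\sum_ie^{-\lambda_i}\le1$ and
$\lambda_i\le(1-\Lambda^{-1})d_i+\Lambda\tau$.
\end{ass}

Choose any numbers $\bar u_i\ge u_i$, and put
$w_{ij}=(\bar u_j/\bar u_i)(d_i^\tau d_j^\tau)^{-1/2}$ and
\begin{align*}
a_i&=\Big(\sum_jP_{ij}w_{ij}^2\Big)^{1/2}
+\Big(\lambda_i\max_j\frac{P_{ij}w_{ij}^2}{\bar u_j^2}\Big)^{1/2}+\lambda_i\max_jw_{ij},\\
b_i^2&=\sum_jP_{ij}\Big(\frac{\bar u_j}{\bar u_id_j^\tau}\Big)^2
+\lambda_i\max_j\Big(\frac{\bar u_j}{\bar u_id_j^\tau}\Big)^2 .
\end{align*}
Here $a_i$ measures the noise in row $i$, and $b_i$ measures the effect of node $i$ on the
degrees of its neighbors.

\begin{thm}\label{thm:general}
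Suppose that Assumptions \ref{ass:rank} and \ref{ass:lev2} hold, that $\eps_\tau\le c$, and
that $a_i\le c\sigma_\tau$ and $b_i\le\Lambda$ for all $i$. With probability at least
$1-C\alpha$, for all $i$,
\[
\|x_i(\tau)-e_{g_i}\|\le C\Big[\eps_\tau+\frac{\bar u_i}{u_i}
\Big(\frac{a_i}{\sigma_\tau}+\eps_\tau b_i\Big)\Big].
\]
\end{thm}

To compare with SWZ, adopt their normalization $\sum_{i\in C_k}\theta_i=n_k$ and put
$n_k^\tau=\sum_{i\in C_k}\theta_i\phi_i$. Their $\rho_n\ge1$ is an upper bound for the numbers
$nM_{kl}/\sqrt{n_kn_l}$. The hypotheses of their Theorem 3.5 include Assumption
\ref{ass:rank} and, for some $\Lambda$ and all large $n$,
\begin{equation}\label{eq:swzass}
\Lambda^{-1}\le\frac{Kn_{g_i}^\tau}{n\phi_i}\le\Lambda\quad\text{for all }i,\qquad
\frac{\vartheta\log n}{\mu_\tau}\le\rho_n^2 .
\end{equation}

\begin{cor}\label{cor:swz}
Suppose that Assumption \ref{ass:rank} and \eqref{eq:swzass} hold, and let
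$\eta^*=(\sigma_\tau/\rho_n)\eta^{\rm SWZ}$. Then $\eta^*\le CK^{-1/2}\eta^{\rm SWZ}$. If
$\eta^*\le c$, then with probability at least $1-Cn^{-2}$,
\[
\max_i\,u_i^{-1}\|\hat U_iO-U_i\|\le C\eta^*,
\]
and spectral clustering is exact at $\tau$.
\end{cor}

The left side is the quantity that SWZ bound by $C\eta^{\rm SWZ}$.

\subsection{Nodes of very small degree}

With regularization, nodes that are too sparse to be classified do not spoil the bound
for the other nodes.

\begin{cor}\label{cor:small}
Suppose that Assumptions \ref{ass:rank} and \ref{ass:bal} hold and that
$C\sigma^{-2}\log n\le\tau\le\Lambda\bar d$. With probability at least $1-Cn^{-2}$, for all $i$,
\[
\|x_i(\tau)-e_{g_i}\|\le\frac C\sigma\Big(\frac1{\sqrt\tau}
+\sqrt{\frac{1+\rho\log n}{d_i}}+\frac{\log n}{d_i}\Big).
\]
\end{cor}

For $\tau=\bar d$, this removes the factor $K$ from the condition of Ke and Wang (2022).
Their theorem also allows mixed memberships, which we do not consider.

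\section{Proof strategy}\label{sec:strategy}

This section outlines the argument and fixes notation for the appendices. Let
$W=\cD^{-1/2}(A-P)\cD^{-1/2}$ and $G=\diag(\gamma_i)$. Then
\begin{equation}\label{eq:L}
L_\tau=G^{-1/2}(UM_\tau U^T+W)G^{-1/2},\qquad y_i=e_{g_i}+u_i^{-1}W_iUM_\tau^{-1}.
\end{equation}
Now let $W$ be any symmetric matrix and $G=\diag(\gamma_j)$ any diagonal matrix. We call
the pair $(W,G)$ \emph{$\Lambda_1$-regular} if
\[
\|W\|\le\Lambda_1\eps_\tau\sigma_\tau,\qquad\|(G-I)U\|\le\Lambda_1\eps_\tau,\qquad
\Lambda_1^{-1}\le\gamma_j\le\Lambda_1\ \text{ for all }j.
\]
The degrees thus need to concentrate only on average within each community. For a
regular pair, let $\Pi=\hat U\hat U^T$ be the projection onto the $K$ leading eigenvectors
of $G^{-1/2}(UM_\tau U^T+W)G^{-1/2}$, and put
\[
\Psi=G^{-1/2}\Pi U,\qquad\Delta=\Psi-U.
\]
The eigenvector equation reduces the problem to bounding $W_i\Delta$.

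\textbf{Leaving one node out.} Obtain $W^{(i)}$ from $W$ by setting row and column $i$ to
zero. Let $G^{(i)}$ have $i$-th diagonal entry $1$, and $j$-th diagonal entry
$\gamma_j-A_{ij}/d_j^\tau$ for $j\ne i$. This pair is independent of the $i$-th row of $A$.
Since $1/\mu_\tau\le\eps_\tau^2$, it is $2\Lambda_1$-regular whenever $(W,G)$ is
$\Lambda_1$-regular and $\eps_\tau$ is small. Define $\Pi^{(i)}$, $\Psi^{(i)}$ and
$\Delta^{(i)}$ from it. We set $\Delta^{(i)}=0$ unless the pair is $2\Lambda_1$-regular for
every $\tau$ under consideration. This convention preserves independence. The
leave-one-out device comes from Abbe et al.\ (2020). It was adapted to Laplacians by
SWZ, Deng et al.\ (2021), and Ke and Wang (2022).

\textbf{Clipping.} Removing a hub can perturb $\Psi$ by much more than the smallest $u_j$.
We therefore do not try to bound the rows of $\Delta^{(i)}$. For a constant $R\ge1$, let
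$\bar\Delta$ and $\bar\Delta^{(i)}$ be obtained by projecting each row $j$ onto the ball of
radius $R\bar u_j$. With $\Xi=\Delta-\bar\Delta$,
\begin{equation}\label{eq:split}
W_i\Delta=W_i\bar\Delta^{(i)}+W_i(\bar\Delta-\bar\Delta^{(i)})+W_i\Xi .
\end{equation}
The first term is a sum of bounded, conditionally independent vectors. The second is
small because projection is a contraction. The eigenvector equation then yields
$\|\Xi\|_F\le C\eps_\tau\|\Xi\|_F$, so $\Xi=0$. Clipping the rows of an eigenvector matrix and
controlling the excess in $\ell_2$ is an idea of Zhang (2024), who uses one radius for the
adjacency matrix of an SBM with fixed $K$. Here the radii depend on the node and the excess
vanishes, much as in Stampacchia's truncation method for elliptic equations.

\textbf{Uniformity.} We bound the first term of \eqref{eq:split} by Talagrand's inequality,
which has no dimension factor. This avoids the net of size $5^K$ used by SWZ, and it allows
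a supremum over $\tau$. The expectation of that supremum is controlled by the length of the
path traced by the eigenvectors as $\tau$ varies. We show that this length is $O(\sqrt K)$,
however large $\bar d/d_{\min}$ is.

\section{Conclusion}\label{sec:concl}

For balanced communities, the failure probability of Laplacian spectral clustering is
controlled by $\sum_i\exp(-c\sigma^2d_i)$. This holds for any number of communities, any
degree heterogeneity, and any data-driven regularizer of order at most $\bar d$. Like SWZ,
we analyze a global K-means minimizer. Our sharp constants require $K=n^{o(1)}$, and we
claim information-theoretic optimality only under Assumption \ref{ass:pp}. The adaptive
Laplacian of SWZ, which uses estimated degree parameters, is not covered.

\appendix

\section{Proofs of the results in Section \ref{sec:main}}

The proofs use the lemmas of Appendix \ref{app:lem}, which do not depend on this appendix.
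Let $f^2=(1+\Lambda^3)/\min_k\nu_k$, $\bar u_j=f(d_j^\tau)^{1/2}$ and $\pi_j=f^2d_j$. By
\eqref{eq:s}, for $\tau\le\Lambda\bar d$ we have $u_j\le\bar u_j$,
$u_i\asymp fd_i(d_i^\tau)^{-1/2}$ and $P_{ij}\le\rho d_i\pi_j$. For any $n\times K$ matrix $Y$,
\begin{equation}\label{eq:row}
\frac{\|W_iY\|}{u_i}\asymp\frac1{d_i}\Big\|\sum_j(A_{ij}-P_{ij})\frac{Y_j}{\bar u_j}\Big\|.
\end{equation}
We write $\partial$ for the derivative in $\tau$.

\begin{lem}\label{lem:unif}
Suppose that the conditions of Theorem \ref{thm:main} hold, and let $\omega\in[\eps,1]$. Let
$X_1(\tau),\dots,X_n(\tau)$ be Lipschitz row-vector functions on a compact interval, jointly
independent of row $i$ of $A$. Suppose that for all $j$ and $\tau$,
\[
\|X_j\|\le1,\qquad\Big\|\sum_j\pi_jX_j^TX_j\Big\|\le C\omega,\qquad
\int\Big(\sum_j\pi_j\|\partial X_j\|^2\Big)^{1/2}d\tau\le C\sqrt K .
\]
Let $Z_i=(\sigma d_i)^{-1}\sup_\tau\|\sum_j(A_{ij}-P_{ij})X_j\|$. Then for $\kappa\in(0,1]$,
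\[
\PP\big(Z_i>C(\eps+\sqrt\kappa\,\eta_i)\big)\le C\sqrt Ke^{-\kappa\lambda_i},\qquad
\PP\Big(Z_i>\frac C{\log(e/\omega)}\Big)\le C\sqrt Ke^{-\lambda_i}.
\]
\end{lem}

\begin{proof}
Condition on the $X_j$. The term $j=i$ has norm at most $1\le\sqrt{d_i}\le\eps\sigma d_i$,
so it may be dropped. Split the interval into $\lceil\sqrt K\rceil$ pieces, on each of which
the integral is at most $C$. On a piece with left end $\tau_0$, the expected supremum of the
norm of the sum is at most
\[
\Big(\sum_jP_{ij}\|X_j(\tau_0)\|^2\Big)^{1/2}
+\int\Big(\sum_jP_{ij}\|\partial X_j\|^2\Big)^{1/2}d\tau\le C\sqrt{d_i}\le C\eps\sigma d_i .
\]
Also $\|\sum_jP_{ij}X_j^TX_j\|\le C\rho d_i\omega$. Apply Lemma \ref{lem:tal} on each piece.
For the first claim, take its parameters $(\lambda,t,\omega)$ to be
$(\kappa\lambda_i,\,C\sigma d_i(\eps+\sqrt\kappa\eta_i),\,1)$. For the second, take
$(\lambda_i,\,C\sigma d_i,\,\omega)$, which is allowed because $\eta_i\le\Lambda$.
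\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
\textbf{Step 1: Regularity for all $\tau$.} Apply Lemma \ref{lem:reg}(i) at $\tau=0$. Since
$\gamma_j(\tau)$ lies between $1$ and $\gamma_j(0)$, its conclusion extends to all $\tau$.
Apply Lemma \ref{lem:reg}(ii) at $\tau_m=(2^m-1)d_{\min}$ for $m\ge0$. The failure
probabilities sum to at most $C\alpha\sum_me^{-\tau_m}\le C\alpha$. For
$\tau\in[\tau_m,\tau_{m+1}]$ we have $1\le d_j^\tau/d_j^{\tau_m}\le2$. Hence
\[
\|W(\tau)\|\le\|W(\tau_m)\|,\qquad|\gamma_j(\tau)-1|\le|\gamma_j(\tau_m)-1|,\qquad
u_j(\tau)\le\sqrt2\,u_j(\tau_m).
\]
So, with probability at least $1-C\alpha$, the pair $(W,G)$ is $C$-regular for all
$\tau\le\Lambda\bar d$. Note that $\eps_\tau\le C\eps$. On this event $\hat d_i\le Cd_i$, so the
quantity $\zeta_i$ in Lemma \ref{lem:clip} satisfies
\[
\zeta_i^2\le Cf^2d_i/\mu_\tau\le Cu_i^2\,d_i^\tau/(d_i\mu_\tau)\le Cu_i^2 .
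\]

\textbf{Step 2: Bound for $W_iU$.} Put $\dot Y=\cD^{1/2}\partial(\cD^{-1/2}Y)$. For
$X_j=Y_j/\bar u_j$ we have
\begin{equation}\label{eq:XY}
\Big\|\sum_j\pi_jX_j^TX_j\Big\|\le\|Y\|^2,\qquad
\sum_j\pi_j\|\partial X_j\|^2\le\|\dot Y\|_F^2 .
\end{equation}
Column $k$ of $U$ is the unit vector in the direction $(d_j(d_j^\tau)^{-1/2})_{j\in C_k}$.
Hence both $\|\partial U\|_F$ and $\|\dot U\|_F$ are at most $\|\cD^{-1}U\|_F$. Moreover,
\begin{equation}\label{eq:length}
\|\cD^{-1}U\|_F^2=\sum_k\sum_{j\in C_k}\frac{d_j^2}{(d_j^\tau)^3s_k}
\le\sum_k\frac{n_k}{\tau s_k}\le\frac{CK}{\tau\bar d}.
\end{equation}
The square root of this bound has integral at most $C\sqrt K$ over $[0,\Lambda\bar d]$. By
Lemma \ref{lem:unif} with $\omega=1$ and by \eqref{eq:row}, with probability at least
$1-C\sqrt K\alpha$,
\begin{equation}\label{eq:WU}
\|W_iU\|\le C\sigma u_i(\eps+\eta_i)\quad\text{for all $i$ and $\tau$.}
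\end{equation}
Fix $\Lambda_1$, depending only on $\Lambda$, so large that Step 1 and \eqref{eq:WU} give
$\Lambda_1$-regularity and the first two conditions in \eqref{eq:hyp}. Let $R$ be the
corresponding constant of Lemma \ref{lem:clip}.

\textbf{Step 3: Bound for $W_i\bar\Delta^{(i)}$.} Suppose that $(W^{(i)},G^{(i)})$ is
$2\Lambda_1$-regular for all $\tau\le\Lambda\bar d$, since otherwise $\Delta^{(i)}=0$. The matrix
attached to this pair is
\[
(D^{(i)}+\tau I)^{-1/2}A^{(i)}(D^{(i)}+\tau I)^{-1/2}.
\]
Here $A^{(i)}$ is $A$ with row and column $i$ replaced by those of $P$. The diagonal matrix
$D^{(i)}$ has entry $d_i$ at $i$ and entry $\hat d_j-A_{ij}$ at $j\ne i$. Neither depends on
$\tau$. By the spectral gap in Lemma \ref{lem:spec}, $\Pi^{(i)}$ is smooth in $\tau$.

The projection $\Pi^{(i)}(\tau+h)$ is the one attached to the pair
$(W^{(i)},G^{(i)}+h\cD^{-1})$ at $\tau$. Letting $h\to0$ in Lemma \ref{lem:comp} gives
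$\|\partial\Pi^{(i)}\|_F\le C\|\cD^{-1}\Psi^{(i)}\|_F$. Now differentiate
$\cD^{-1/2}\Psi^{(i)}=(D^{(i)}+\tau I)^{-1/2}\Pi^{(i)}U$. Using \eqref{eq:length} and
$\|\Delta^{(i)}\|\le C\eps_\tau$, we obtain
\[
\|\dot\Delta^{(i)}\|_F\le C\|\cD^{-1}U\|_F+C\|\cD^{-1}\Delta^{(i)}\|_F
\le C\sqrt K\Big(\frac1{\sqrt{\tau\bar d}}+\frac1{\sigma(d_{\min}+\tau)^{3/2}}\Big).
\]
The integral over $[0,\Lambda\bar d]$ is at most $C\sqrt K(1+\eps)$.

The vector $X_j=\bar\Delta^{(i)}_j/(R\bar u_j)$ is the projection of
$\Delta_j^{(i)}/(R\bar u_j)$ onto the unit ball. This projection increases neither of the left
sides in \eqref{eq:XY}. So Lemma \ref{lem:unif} applies with $\omega=\eps$. With probability at
least $1-C\sqrt K\alpha$,
\[
\|W_i\bar\Delta^{(i)}\|\le CR\sigma u_i\min\{\eps+\eta_i,\ 1/\log(e/\eps)\}
\quad\text{for all $i$ and $\tau$.}
\]
For small $\eps$ this gives the last condition in \eqref{eq:hyp}. Lemma \ref{lem:clip} now
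yields $\|x_i-y_i\|\le C\eps+C\min\{\eps+\eta_i,1/\log(e/\eps)\}$. Together with \eqref{eq:L}
and \eqref{eq:WU}, this proves both claims.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:kmeans}}]
Let $n_0=\min_kn_k$. Let $Q_k$ be the sum of squared distances from the good points of $C_k$
to their mean, so that $Q_k\le r^2n_k\le10^{-4}n_0$. Using these means as centers shows that
the optimal cost is at most $\sum_kQ_k+0.04n_0$.

Consider an optimal set of centers. Let $N$ be the number of indices $k$ with no center
within $1/4$ of $e_k$. The good points of each such $C_k$ cost at least
$0.99(0.24)^2n_0>0.057n_0$. The balls of radius $1/2$ about the $e_k$ are disjoint, and at
most $N$ of them contain no center. Hence at most $N$ of them contain two or more centers.
For every remaining $k$, all good points of $C_k$ have the same nearest center, because
$1/4+r<1/2-r$. They therefore cost at least $Q_k$. The total cost is thus at least
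$\sum_kQ_k+N(0.057-0.0002)n_0$, which forces $N=0$.

So each ball contains exactly one center $\beta_k$, and that center is within $1/4$ of
$e_k$. Its cluster consists of the good points of $C_k$ and at most $rn_0$ other points.
Since $\beta_k$ is the mean of its cluster, $\|\beta_k-e_k\|\le r+2r/(1-r)\le4r$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:main}}]
Take $\lambda_i=c_1d_i\min\{\sigma,\sigma^2/\rho\}$ with $c_1\le1/2$. Then
$\lambda_i\ge c_1\sigma^2d_i$ and $\eta_i\le\sqrt{c_1}+c_1$. Suppose that
$\sigma^2d_{\min}\ge C_1\ge1/c_1$. We may assume that $\alpha\le1$, so Assumption
\ref{ass:lev} holds. The points $z_i=x_i/\|x_i\|$, with $z_i=0$ if $x_i=0$, satisfy
$\|z_i-e_{g_i}\|\le2\|x_i-e_{g_i}\|$. For small $c_1$ and large $C_1$, Theorem \ref{thm:main}
makes every index good in Lemma \ref{lem:kmeans}. This proves the second claim, and also
\eqref{eq:headline} in this case. If $\sigma^2d_{\min}<C_1$, the right side of
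\eqref{eq:headline} exceeds one when $C$ is large.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:threshold}}]
Fix a small $r>0$. Apply Lemma \ref{lem:unif} to $X_j=U_j/\bar u_j$ with a small fixed
$\kappa=\kappa(r,\Lambda)$. For large $n$, the expected number of $i$ with
$\sup_\tau\|y_i-e_{g_i}\|>r/4$ is at most
\[
C\sqrt K\sum_ie^{-\kappa\lambda_i}\le C\sqrt Kn^{1-\kappa}=o(n/K),
\]
by H\"older's inequality. We combine this with Markov's inequality and Theorem
\ref{thm:main}. With probability tending to one, for all $\tau$, Lemma \ref{lem:kmeans}
applies to $z_i=x_i/\|x_i\|$, and also $\max_i\|x_i\|\le C$ and $\max_i\|x_i-y_i\|=o(1)$. On
this event, for $k=g_i$,
\[
\|z_i-\beta_l\|^2-\|z_i-\beta_k\|^2=2z_i(e_k-e_l)^T+O(r).
\]
Take $r$ to be a small multiple of $\delta$. The right side is then positive if
$S_{il}>\delta$ and negative if $S_{il}\le-\delta$. In the latter case, $i$ is separated from
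the good nodes of $C_k$. This proves the two implications.

The lower bound on the probability follows from Chernoff's inequality. For the upper
bound, write $S_{il}=\sum_jA_{ij}c_j$, where
\begin{equation}\label{eq:c}
c_j=u_i^{-1}(d_i^\tau d_j^\tau)^{-1/2}\,U_jM_\tau^{-1}(e_k-e_l)^T.
\end{equation}
Then $|c_j|\le C/(\sigma d_i)\le C/\lambda_i$ and
$\sum_jP_{ij}c_j^2\le C\rho/(\sigma^2d_i)\le C/\lambda_i$. Also $\E S_{il}=1-P_{ii}c_i$. Since
$\lambda_i\ge\log(1/\alpha)\to\infty$, Lemma \ref{lem:tilt}(i) gives
$\PP(S_{il}\le-\delta/2)\ge\frac12e^{-J_{il}(-\delta)}$. Now use Lemma \ref{lem:tilt}(ii) and
the second implication with $\delta/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:pp}}]
Put $h_i=\theta_i\Theta(p-q)$, $t_0=\frac12\log(p/q)$ and $\psi(x)=e^x-1-x$. Then $h_i\ge I_i$
and $I_i\asymp t_0h_i\asymp\theta_i\Theta pt_0^2$. The function
\[
\Phi(t)=th_i-\theta_i\Theta\{p\psi(-t)+q\psi(t)\}=\theta_i\Theta\{p(1-e^{-t})+q(1-e^t)\}
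\]
satisfies $\Phi(t_0)=I_i$ and $\Phi(2t_0)=0$. All $o(\cdot)$ terms below are uniform in the
indices.

Let $i\in C_k$ and $l\ne k$. Consider a variable $S=\E S+\sum_{j\ne i}(A_{ij}-P_{ij})c_j$ with
$\E S=1+o(1)$ and
\begin{equation}\label{eq:coef}
h_ic_j=1+o(1)\ \text{ on }C_k,\qquad h_ic_j=-1+o(1)\ \text{ on }C_l,\qquad
h_ic_j=o(1/K)\ \text{ elsewhere}.
\end{equation}
The cumulant generating function of $A_{ij}-P_{ij}$ is at most $P_{ij}\psi$. It equals
$(1+o(1))P_{ij}\psi$ on bounded sets if $P_{ij}\to0$. Summing over $j$, we get, uniformly in
$t\in[0,2t_0]$,
\begin{equation}\label{eq:cum}
-\log\E e^{-th_iS}\ge\Phi(t)+o(I_i).
\end{equation}
Equality holds in \eqref{eq:cum} if $\max_jP_{ij}\to0$ and $\theta_i=o(\Theta)$.

\textbf{Part (i).} Let $m_k=\sum_lB_{kl}\Theta_l=(1+o(1))\Theta(p+(K-1)q)$. Then
$d_j=\theta_jm_{g_j}$, $\nu_k=\Theta_km_k$ and
$M_{kl}=(\Theta_k/m_k)^{1/2}B_{kl}(\Theta_l/m_l)^{1/2}$. It follows that
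\[
\rho\le C/K,\qquad\sigma\ge c(p-q)/(Kp),\qquad\sigma^2d_i\ge cI_i/K,\qquad\sigma d_i\ge cI_i .
\]
Also $I_i\le h_i\le(1-\Lambda^{-1}+o(1))d_i$. So, after enlarging $\Lambda$, the conditions of
Theorem \ref{thm:threshold} hold with $\lambda_i=I_i$, $\eps^2\le CK/I_{\min}$ and
$\alpha\le e^{-\delta I_{\min}}$.

At $\tau=0$, formula \eqref{eq:c} reads
$c_j=(\theta_i\Theta_{g_j})^{-1}e_{g_j}B^{-1}(e_k-(1+o(1))e_l)^T$. Since
\[
B^{-1}=\frac1{p-q}\Big(I-\frac{q}{p+(K-1)q}\mathbf 1\mathbf 1^T\Big),
\]
the variable $S_{il}(0)$ satisfies \eqref{eq:coef}. By \eqref{eq:cum} at $t_0$, we have
$J_{il}(s)\ge(1-Cs-o(1))I_i$. Hence, for a small fixed $s>0$,
\[
\PP\Big(\min_{i,l}S_{il}(0)\le s\Big)\le K\sum_ie^{-(1-\delta/2)I_i}
\le Ke^{-\delta I_{\min}/2}\to0 .
\]

By Theorem \ref{thm:threshold}, it remains to show that
$\max_i\sup_{\tau\le\tau_n}\|y_i(\tau)-y_i(0)\|\to0$ in probability. With
$X_j(\tau)=\phi_je_{g_j}/(f\nu_{g_j}^{1/2})$, we have
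\[
y_i(\tau)-e_k=\frac{f\sqrt{s_k}}{d_i}\sum_j(A_{ij}-P_{ij})X_j(\tau)\,
\Gamma^{-1}M^{-1}\Gamma^{-1/2}.
\]
By \eqref{eq:s}, $\|\Gamma-I\|\le C\tau_n/\bar d\to0$. Apply Lemma \ref{lem:unif} on $[0,\tau_n]$
to $X_j(0)$ with $\omega=1$, and to $X_j(0)-X_j(\tau)$ with
$\omega=\max\{\eps,\tau_n/\bar d\}$. In the second case its conditions hold because
\[
\sum_{j\in C_l}\frac{d_j(1-\phi_j)^2}{\nu_l}\le1-\frac{s_l}{\nu_l},\qquad
\sum_j\frac{d_j|\partial\phi_j|^2}{\nu_{g_j}}\le\frac{CK}{\tau\bar d}.
\]
With probability tending to one, the first sum is $O(\sigma d_i)$ and the second is
$o(\sigma d_i)$, for all $i$ and $\tau\le\tau_n$. The claim follows.

\textbf{Part (ii).} We reduce the problem to tests at single nodes, as in Abbe et al.\
(2016) and Gao et al.\ (2018). Let $F$ consist of the $\lceil n/(KI_{\min})\rceil$ nodes with
the smallest $\theta_i$. Then $|F|=o(n/K)$, $\sum_{i\in F}\theta_i=o(\Theta)$, and
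\begin{equation}\label{eq:div}
\sum_{i\in F}e^{-(1+\delta/2)I_i}\ge\frac{1}{KI_{\min}}\sum_ie^{-(1+\delta/2)I_i}
\ge\frac{e^{\delta I_{\min}/2}}{KI_{\min}}\to\infty .
\end{equation}
Let $\mathcal G$ contain the labelings that agree with $g$ outside $F$ and give each $i\in F$
the label $g_i$ or $g_i+1$ modulo $K$. These labelings have the stated sizes and masses, and
they define distinct partitions. The average probability of success is largest for maximum
likelihood over $\mathcal G$. That estimator fails if switching the label of one node of $F$
strictly raises the likelihood.

Fix a true labeling in $\mathcal G$ and a node $i\in F$ with label $k$ and alternative label
$l$. Let $\mathcal R$ be the log-likelihood ratio of $k$ against $l$. It is an affine function
of row $i$ of $A$. The coefficient of $A_{ij}$ is
\[
\pm\log\frac{p(1-\theta_i\theta_jq)}{q(1-\theta_i\theta_jp)}=\pm(2+o(1))t_0,
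\]
with the plus sign on $C_k$ and the minus sign on $C_l$, and it is zero elsewhere. For
$a\asymp b\to0$, the Kullback--Leibler divergence between Bernoulli laws with means $a$ and $b$
is $(1+o(1))(a\log(a/b)-a+b)$. Hence $\E\mathcal R=(2+o(1))t_0h_i$. So
$S=\mathcal R/\E\mathcal R$ satisfies \eqref{eq:coef}, and equality holds in \eqref{eq:cum}.

Fix a small $s>0$. The concave function $t\mapsto th_is-\log\E e^{-th_iS}$ is smaller at
$2t_0$ than at $t_0$. Its supremum is therefore attained in $[0,2t_0]$, which gives
$J_S(-s)\le(1+\delta/2)I_i$. Since $\max_j|c_j|+\sum_jP_{ij}c_j^2\le C/I_i\to0$, Lemma
\ref{lem:tilt}(i) yields $\PP(\mathcal R<0)\ge\frac12e^{-(1+\delta/2)I_i}$. By Lemma
\ref{lem:tilt}(ii) and \eqref{eq:div}, the probability that maximum likelihood succeeds tends
to zero uniformly over $\mathcal G$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:ext}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:general}}]
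By Lemma \ref{lem:reg} and \eqref{eq:chern}, with probability at least $1-C\alpha$ the pair
$(W,G)$ is $C$-regular and $\zeta_i\le\sqrt2\,b_i\bar u_i$ for all $i$. This fixes $\Lambda_1$
and $R$ in Lemma \ref{lem:clip}.

Let $Y$ be $U$ or $\bar\Delta^{(i)}/R$. It is independent of row $i$ of $A$, and
$\|Y_j\|\le\bar u_j$. Also $\|Y\|\le1$, because
$\|\bar\Delta^{(i)}\|\le\|\Delta^{(i)}\|\le C\eps_\tau$. We have
\[
W_iY/\bar u_i=\sum_j(A_{ij}-P_{ij})\,w_{ij}Y_j/\bar u_j .
\]
The term $j=i$ has norm at most $a_i$. Lemma \ref{lem:tal} applies to the other terms with
$(\lambda,t,\omega)=(\lambda_i,a_i,1)$, since the three summands of $a_i$ supply its three
conditions. So $\|W_iY\|\le Ca_i\bar u_i$ for all $i$, with probability at least $1-C\alpha$.
For small $c$ this gives \eqref{eq:hyp}. The result follows from Lemma \ref{lem:clip} and
\eqref{eq:L}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:swz}}]
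The ratio $n_k^\tau/n_k$ is a weighted average of the $\phi_i$ over $C_k$. So
\eqref{eq:swzass} gives $n_k\asymp n/K$. It also gives
$u_i^2=\theta_i\phi_i/n_{g_i}^\tau\asymp\theta_iK/n$. The entries of $M_\tau$ are at most
$C\rho_n/K$. Since $\sigma_\tau$ is at most the norm of a row of $M_\tau$, we get
$\sigma_\tau\le C\rho_n/\sqrt K$. This is the first claim.

Take $\bar u_i=u_i$ and $\lambda_i=3\log n$. Note that
$\eta^*\ge(\rho_n/\sigma_\tau)(\log n/\mu_\tau)^{1/2}$. Hence $\eps_\tau\le C\eta^*$, and
Assumption \ref{ass:lev2} holds when $\eta^*\le c$. We have $w_{ij}\le C\sqrt\vartheta/\mu_\tau$
and
\[
P_{ij}w_{ij}^2/u_j^2=[M_\tau]_{g_ig_j}w_{ij}\le C\rho_n\sqrt\vartheta/(K\mu_\tau).
\]
Using $\sum_ju_j^2=K$ and \eqref{eq:swzass}, we obtain
\[
a_i\le C\Big(\frac{\rho_n\sqrt\vartheta}{\mu_\tau}\Big(1+\frac{\log n}K\Big)\Big)^{1/2}
+C\frac{\sqrt\vartheta\log n}{\mu_\tau}\le C\sigma_\tau\eta^* .
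\]
With $k=g_i$, the inequality $d_j\ge\theta_jn_kB_{kg_j}$ gives
\[
b_i^2\le C\sum_j\frac{\theta_j^2B_{kg_j}}{(d_j^\tau)^2}+C\frac{\vartheta\log n}{\mu_\tau^2}
\le C\frac{K+\rho_n^2}{\mu_\tau}\le C(\eta^*)^2 .
\]
Theorem \ref{thm:general} yields $\max_i\|x_i-e_{g_i}\|\le C\eta^*$, and Lemma
\ref{lem:kmeans} gives exactness. Finally, Bernstein's inequality gives
$\max_i|\gamma_i-1|\le C(\log n/\mu_\tau)^{1/2}\le C\eta^*$ with probability at least
$1-2n^{-2}$. So the factor $\gamma_i^{1/2}$ in $x_i$ can be removed.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:small}}]
Take $\lambda_i=3\log n$, and $\bar u_j=f(d_j^\tau)^{1/2}$ as in Appendix A. Then
$w_{ij}=1/d_i^\tau$, $\bar u_i/u_i\asymp d_i^\tau/d_i$, and
\[
a_i\le\frac{\sqrt{d_i}+\sqrt{\rho d_i\lambda_i}+\lambda_i}{d_i^\tau}\le3\sqrt{\lambda_i/\tau},
\qquad b_i^2\le\frac{d_i+\lambda_i}{d_i^\tau\mu_\tau}.
\]
So Theorem \ref{thm:general} applies. The quantity $b_id_i^\tau/d_i$ is at most $C$ if
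$d_i\ge\tau$, and at most $C(\sqrt{d_i}+\lambda_i)/d_i$ otherwise. The stated bound follows.
\end{proof}

\section{Some technical lemmas}\label{app:lem}

We use four published inequalities. In the first two, $C_0\ge1$ is an absolute constant.
\begin{enumerate}
\item[(F1)] (Talagrand, 1996, Theorem 1.4; Ledoux, 2001, Corollary 7.8.) Let $Y_j$ be
independent, and let $Z=\sup_\varphi|\sum_j\varphi(Y_j)|$ over a countable class. Suppose that
$\E\varphi(Y_j)=0$, $|\varphi|\le b$ and $\sum_j\E\varphi(Y_j)^2\le v$. Then for $x>0$,
\[
\PP(Z\ge\E Z+x)\le C_0\exp\Big(-\frac x{C_0b}\log\Big(1+\frac{bx}{v+b\E Z}\Big)\Big).
\]
\item[(F2)] (Lata\l a et al., 2018, Theorem 1.1.) Let $X$ be a symmetric matrix with
independent centered Gaussian entries on and above the diagonal, with arbitrary variances.
Then $\E\|X\|\le C_0\E\max_i\|X_i\|$.
\item[(F3)] (Boucheron et al., 2013, Theorem 6.10.) A convex $1$-Lipschitz function of
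independent $[0,1]$-valued variables exceeds its mean by more than $x$ with probability at
most $e^{-x^2/2}$.
\item[(F4)] (Finner, 1992.) Let $F_i\ge0$ be functions of independent variables, with each
variable entering at most two of the $F_i$. Then $\E\prod_iF_i\le\prod_i(\E F_i^2)^{1/2}$.
\end{enumerate}
We also use the following Chernoff bound, which holds for $c_j\ge0$ because $e^x-1\le2x$ on
$[0,1]$:
\begin{equation}\label{eq:chern}
\PP\Big(\sum_jA_{ij}c_j>2\sum_jP_{ij}c_j+\lambda\max_jc_j\Big)\le e^{-\lambda}.
\end{equation}

\begin{lem}\label{lem:tal}
Let $\xi_j$ be independent Bernoulli variables with means $p_j$. Let $X_j(\tau)$ be
deterministic continuous row-vector functions on a compact interval, which may be a single
point, and put $Z=\sup_\tau\|\sum_j(\xi_j-p_j)X_j\|$. Let $\lambda,t>0$ and $\omega\in(0,1]$.
Suppose that, for all $\tau$ and $j$,
\[
\E Z\le\omega t,\qquad\Big\|\sum_jp_jX_j^TX_j\Big\|\le\omega t^2/\lambda,\qquad
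\|X_j\|\le t/\lambda .
\]
Then $\PP(Z>11C_0t/\log(e/\omega))\le C_0e^{-\lambda}$.
\end{lem}

\begin{proof}
Write $Z$ as a supremum over countably many values of $\tau$ and unit vectors. Apply (F1)
with $b=t/\lambda$, $v=\omega t^2/\lambda$ and $x=10C_0t/\log(e/\omega)$. Since
$\log(e/\omega)\le2\omega^{-1/2}$, we have $bx/(v+b\E Z)\ge x/(2\omega t)\ge(e/\omega)^{1/2}$.
So the bound in (F1) is at most $C_0e^{-5\lambda}$. Finally,
$\E Z\le\omega t\le t/\log(e/\omega)$.
\end{proof}

\begin{lem}\label{lem:reg}
Fix $\tau\ge0$, and suppose that Assumptions \ref{ass:rank} and \ref{ass:lev2} hold.
\begin{enumerate}
\item[(i)] With probability at least $1-C\alpha$, $c\le\gamma_i\le2+\Lambda$ for all $i$.
\item[(ii)] With probability at least $1-C\sum_ie^{-\Lambda d_i^\tau}\ge1-C\alpha$,
$\|W\|\le C\mu_\tau^{-1/2}$ and $\|(G-I)U\|\le C\eps_\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $1\le\lambda_i\le\Lambda d_i^\tau$.

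(i) The upper bound follows from \eqref{eq:chern}. Choose $\kappa\in(0,1/2)$ with
$\kappa+2\kappa\log(1/\kappa)+2\kappa\Lambda\le1/\Lambda$. If $\tau\ge\kappa d_i^\tau$, then
$\gamma_i\ge\kappa$. Otherwise $d_i^\tau\le2d_i$ and
$\lambda_i\le(1-\Lambda^{-1}+2\kappa\Lambda)d_i$, so
\[
\PP(\gamma_i<\kappa)\le\kappa^{-2\kappa d_i}\,\E\kappa^{\hat d_i}
\le\exp\{2\kappa d_i\log(1/\kappa)-(1-\kappa)(d_i-1)\}\le e^{1-\lambda_i}.
\]

(ii) The terms $P_{ii}$ change each norm by at most $1/\mu_\tau$, so we omit them. Let
$\xi_{ij}=\xi_{ji}$ be independent standard normal variables, and put
$Y_i=\sum_j\xi_{ij}^2A_{ij}$. Gaussian symmetrization, followed by (F2) conditionally on
$A$, gives
\[
\E\|W\|\le\sqrt{2\pi}\,\E\big\|\big(\xi_{ij}A_{ij}(d_i^\tau d_j^\tau)^{-1/2}\big)_{ij}\big\|
\le C\mu_\tau^{-1/2}\big(\E\max_iY_i/d_i^\tau\big)^{1/2}.
\]
Since $\E e^{Y_i/4}\le e^{d_i}$, for $y\ge1$ we have
\[
\PP\big(\max_iY_i/d_i^\tau>4+4\Lambda y\big)\le\sum_ie^{-y\lambda_i}\le e^{1-y}.
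\]
Hence $\E\|W\|\le C\mu_\tau^{-1/2}$. The norm $\|W\|$ is a convex
$(\sqrt2/\mu_\tau)$-Lipschitz function of $(A_{ij})_{i<j}$. By (F3), it exceeds its mean by
$2(\Lambda/\mu_\tau)^{1/2}$ with probability at most $e^{-\Lambda\mu_\tau}$.

Next, $u_i^2\sigma_\tau^2\le\|[\cL]_i\|^2\le\sum_jP_{ij}/(d_i^\tau d_j^\tau)\le1/\mu_\tau$, so
$u_i\le\eps_\tau$. The columns of $(G-I)U$ have disjoint supports, so it suffices to bound
each column. Column $k$ is $\sum_{i<j}(A_{ij}-P_{ij})(v_i+v_j)$. Here $v_i$ is $u_i/d_i^\tau$
times the $i$-th coordinate vector if $i\in C_k$, and $v_i=0$ otherwise. Let
$m=\min_{i\in C_k}d_i^\tau$. The expected squared norm of the column is at most
$\sum_{i\in C_k}u_i^2/d_i^\tau\le\eps_\tau^2$. Moreover,
\[
\Big\|\sum_{i<j}P_{ij}(v_i+v_j)(v_i+v_j)^T\Big\|\le2\max_{i}d_i\|v_i\|^2\le\frac{2\eps_\tau^2}m,
\qquad\|v_i+v_j\|\le\frac{2\eps_\tau}m .
\]
Apply Lemma \ref{lem:tal} with $(\lambda,t,\omega)=(\Lambda m,2\Lambda\eps_\tau,1)$, and sum the
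failure probabilities over $k$.
\end{proof}

The next three lemmas are deterministic. In them we write $\eps$, $\sigma$ and $M$ for
$\eps_\tau$, $\sigma_\tau$ and $M_\tau$. Constants depend only on $\Lambda_1$, and we assume
$\eps\le c$.

\begin{lem}\label{lem:spec}
Let $(W,G)$ be $\Lambda_1$-regular, and let $L=G^{-1/2}(UMU^T+W)G^{-1/2}$. Write
$L\hat U=\hat U\hat\Sigma$ for its $K$ leading eigenpairs, and let $H=\hat U^TU$. Then
\[
\|\hat\Sigma^{-1}\|\le2/\sigma,\qquad\|L(I-\Pi)\|\le C\eps\sigma,\qquad
\|H-O\|+\|\Delta\|\le C\eps .
\]
Moreover, with $T=H^{-1}\hat\Sigma^{-1}H$ and $N=MU^T\Psi T$,
\begin{equation}\label{eq:eig}
G\Psi=UN+W\Psi T,\qquad\|N-I\|\le C\eps,\qquad\|T-M^{-1}\|\le C\eps/\sigma .
\end{equation}
\end{lem}

\begin{proof}
Let $\tilde U=G^{-1/2}U$. Since $|\gamma_j^{-1/2}-1|\le C|\gamma_j-1|$, we have
$\|\tilde U-U\|\le C\eps$. The matrix $\tilde UM\tilde U^T$ has rank $K$, and its nonzero
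singular values are at least $(1-C\eps)\sigma$. It is within $C\eps\sigma$ of $L$. Weyl's
inequality gives the first two bounds.

It follows that $\|(I-\Pi)\tilde UM\tilde U^T\|\le C\eps\sigma$. The matrix $M\tilde U^T$ has a
right inverse of norm at most $2/\sigma$, so $\|(I-\Pi)U\|\le C\eps$. The identities
$H^TH=I-U^T(I-\Pi)U$ and $\Delta=\tilde U-U-G^{-1/2}(I-\Pi)U$ now give the third bound. In
particular $\|T\|\le3/\sigma$.

Multiplying $L\hat U=\hat U\hat\Sigma$ by $G^{1/2}$ on the left and by $\hat\Sigma^{-1}H$ on the
right gives $(UMU^T+W)\Psi T=G\Psi$. This is the identity in \eqref{eq:eig}. Multiplying it by
$U^T$ gives
\[
N=U^T\Psi+((G-I)U)^T\Psi-U^TW\Psi T,
\]
so $\|N-I\|\le C\eps$. Finally, $T-M^{-1}=M^{-1}(N-I)-U^T\Delta T$.
\end{proof}

\begin{lem}\label{lem:comp}
Let $(W,G)$ and $(W',G')$ be $\Lambda_1$-regular, and mark by primes the objects attached to
the second pair. Then
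\[
\|\Pi-\Pi'\|_F+\|\Psi-\Psi'\|_F\le C\|(G-G')\Psi\|_F+C\|(W-W')\Psi T\|_F .
\]
\end{lem}

\begin{proof}
Let $X=G'^{1/2}\Psi$. By \eqref{eq:eig}, $L'XT=X+E$, where
\[
E=G'^{-1/2}\{(G-G')\Psi-(W-W')\Psi T\}.
\]
Apply $I-\Pi'$, which commutes with $L'$. Since $\|L'(I-\Pi')\|\,\|T\|\le C\eps\le1/2$, we get
$\|(I-\Pi')X\|_F\le2\|E\|_F$. Also $\hat UH=G^{1/2}\Psi$, so
$\|\hat UH-X\|_F\le C\|(G-G')\Psi\|_F$. These two bounds control
$\|\Pi-\Pi'\|_F=\sqrt2\|(I-\Pi')\hat U\|_F$. The bound for $\Psi-\Psi'$ follows from
\[
\Psi-\Psi'=(I-G'^{-1/2}G^{1/2})\Psi+G'^{-1/2}(\Pi-\Pi')U.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:clip}
There is a constant $R\ge1$ with the following property. Let $\bar u_j\ge u_j$, and put
$\zeta_i^2=\sum_jA_{ij}\bar u_j^2/(d_j^\tau)^2$. Suppose that the pair $(W,G)$ of the graph is
$\Lambda_1$-regular and that, for all $i$,
\begin{equation}\label{eq:hyp}
\zeta_i\le\Lambda_1\bar u_i,\qquad\|W_iU\|\le\Lambda_1\sigma\bar u_i,\qquad
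\|W_i\bar\Delta^{(i)}\|\le\sigma\bar u_i .
\end{equation}
Then, for all $i$,
\[
u_i\|x_i-y_i\|\le C\eps(u_i+\zeta_i)+\frac C\sigma\big(\eps\|W_iU\|+\|W_i\bar\Delta^{(i)}\|\big).
\]
\end{lem}

\begin{proof}
Until $R$ is chosen, no constant depends on it. Put
$\chi_i^2=\sum_jA_{ij}\|\Xi_j\|^2/(d_j^\tau)^2$.

\textbf{Step 1: The effect of leaving out node $i$.} By \eqref{eq:eig}, row $i$ of
$(W-W^{(i)})\Psi T$ is $W_i\Psi T=\gamma_i\Psi_i-U_iN$. Its other rows are $W_{ji}\Psi_iT$, and
together they have Frobenius norm at most $C\eps\|\Psi_i\|$. Row $i$ of $(G-G^{(i)})\Psi$ is
$(\gamma_i-1)\Psi_i$. Its other rows are $A_{ij}\Psi_j/d_j^\tau$, where
$\|\Psi_j\|\le2R\bar u_j+\|\Xi_j\|$. Clipping is a contraction, so Lemma \ref{lem:comp} gives
\begin{equation}\label{eq:loo}
\|\bar\Delta-\bar\Delta^{(i)}\|_F\le\|\Psi-\Psi^{(i)}\|_F
\le C(u_i+\|\Psi_i\|+R\zeta_i+\chi_i).
\end{equation}

\textbf{Step 2: The equation for row $i$.} Let $r_i=\gamma_i\Psi_i-u_iy_i$. By \eqref{eq:L} and
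\eqref{eq:eig},
\[
r_i=U_i(N-I)+W_iU(T-M^{-1})+W_i\Delta T,
\]
and by the definition of $r_i$,
\begin{equation}\label{eq:psi}
\|\Psi_i\|\le C\big(u_i+\|W_iU\|/\sigma+\|r_i\|\big).
\end{equation}
Split $W_i\Delta$ as in \eqref{eq:split}. Bound the middle term by using
$\|W_i\|\le C\eps\sigma$, \eqref{eq:loo} and \eqref{eq:psi}. This produces a term
$C\eps\|r_i\|$, which we move to the left side. The result is
\begin{equation}\label{eq:r}
\|r_i\|\le C\eps(u_i+R\zeta_i+\chi_i)
+\frac C\sigma\big(\eps\|W_iU\|+\|W_i\bar\Delta^{(i)}\|+\|W_i\Xi\|\big).
\end{equation}

\textbf{Step 3: No row of $\Delta$ is clipped.} By \eqref{eq:hyp}, \eqref{eq:psi} and
\eqref{eq:r}, there is $C_2\ge1$, independent of $R$, such that
\[
\|\Delta_i\|\le C_2(1+\eps R)\bar u_i+C_2\eps\chi_i+C_2\|W_i\Xi\|/\sigma .
\]
Choose $R=2C_2$, and then $c\le1/R$. The first term is now at most $R\bar u_i$, so
\[
\|\Xi_i\|=(\|\Delta_i\|-R\bar u_i)_+\le C_2\eps\chi_i+C_2\|W_i\Xi\|/\sigma .
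\]
We have $\sum_i\chi_i^2=\sum_j\hat d_j\|\Xi_j\|^2/(d_j^\tau)^2\le C\|\Xi\|_F^2$ and
$\|W\Xi\|_F\le C\eps\sigma\|\Xi\|_F$. Squaring and summing over $i$ gives
$\|\Xi\|_F\le C\eps\|\Xi\|_F$. For small $\eps$ this forces $\Xi=0$, and hence $\chi_i=0$.

Finally, $u_ix_i=\gamma_i\Psi_iH^{-1}O$, so $u_i\|x_i-y_i\|\le\|r_i\|+C\eps\|\Psi_i\|$. The lemma
follows from \eqref{eq:psi} and \eqref{eq:r}.
\end{proof}

\begin{lem}\label{lem:tilt}
(i) Let $S=c_0+\sum_{j\ge1}\xi_jc_j$ be a finite sum, where the $\xi_j$ are independent
Bernoulli variables with means $p_j$. Let $s\in(0,1)$. If $0<\E S\le2$ and
$\sum_{j\ge1}p_jc_j^2+3\max_{j\ge1}|c_j|\le s^2/32$, then
$\PP(S\le-s/2)\ge\frac12e^{-J_S(-s)}$.

(ii) If each event $E_i$ depends only on row $i$ of $A$, then the probability that no $E_i$
occurs is at most $\exp(-\frac12\sum_i\PP(E_i))$.
\end{lem}

\begin{proof}
(i) We may assume that $J_S(-s)<\infty$, which implies $\PP(S\le-s)>0$. Let $\PP_t$ have
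density proportional to $e^{-tS}$. By continuity, there is $t>0$ with $\E_tS=-3s/4$. Under
$\PP_t$, the $\xi_j$ are independent with some means $p_j'$. The numbers $(p_j-p_j')c_j$ are
nonnegative and sum to $\E S+3s/4\le3$. Hence
\[
\operatorname{Var}_tS\le\sum_jp_j'c_j^2\le\sum_jp_jc_j^2+3\max_j|c_j|\le s^2/32 .
\]
By Chebyshev's inequality, $\PP_t(-s\le S\le-s/2)\ge1/2$. Therefore
$\PP(S\le-s/2)\ge\frac12e^{-ts}\E e^{-tS}\ge\frac12e^{-J_S(-s)}$.

(ii) Each edge belongs to two rows. Apply (F4) to the indicators of the complements of the
$E_i$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E., Bandeira, A.S., Hall, G., 2016. Exact recovery in the stochastic block model. IEEE Trans.\ Inform.\ Theory 62, 471--487.
\item Abbe, E., Fan, J., Wang, K., Zhong, Y., 2020. Entrywise eigenvector analysis of random matrices with low expected rank. Ann.\ Statist.\ 48, 1452--1474.
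\item Abbe, E., Sandon, C., 2015. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. Proc.\ FOCS.
\item Arts, L., 2026. A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793.
\item Bickel, P.J., Chen, A., 2009. A nonparametric view of network models and Newman--Girvan and other modularities. Proc.\ Natl.\ Acad.\ Sci.\ 106, 21068--21073.
\item Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.
\item Chen, Y., Xu, J., 2016. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. J.\ Mach.\ Learn.\ Res.\ 17.
\item Deng, S., Ling, S., Strohmer, T., 2021. Strong consistency, graph Laplacians, and the stochastic block model. J.\ Mach.\ Learn.\ Res.\ 22.
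\item Finner, H., 1992. A generalization of H\"older's inequality and some probability inequalities. Ann.\ Probab.\ 20, 1893--1901.
\item Gao, C., Ma, Z., Zhang, A.Y., Zhou, H.H., 2018. Community detection in degree-corrected block models. Ann.\ Statist.\ 46, 2153--2185.
\item Holland, P.W., Laskey, K.B., Leinhardt, S., 1983. Stochastic blockmodels: first steps. Social Networks 5, 109--137.
\item Jin, J., Ke, Z.T., Luo, S., 2022. Improvements on SCORE, especially for weak signals. Sankhya A 84.
\item Joseph, A., Yu, B., 2016. Impact of regularization on spectral clustering. Ann.\ Statist.\ 44, 1765--1791.
\item Karrer, B., Newman, M.E.J., 2011. Stochastic blockmodels and community structure in networks. Phys.\ Rev.\ E 83, 016107.
\item Ke, Z.T., Wang, J., 2022. Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.
\item Lata\l a, R., van Handel, R., Youssef, P., 2018. The dimension-free structure of nonhomogeneous random matrices. Invent.\ Math.\ 214, 1031--1080.
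\item Ledoux, M., 2001. The Concentration of Measure Phenomenon. American Mathematical Society.
\item Lei, J., Rinaldo, A., 2015. Consistency of spectral clustering in stochastic block models. Ann.\ Statist.\ 43, 215--237.
\item Lei, L., 2019. Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices. arXiv:1909.04798.
\item Liu, F., Wang, K., Wang, W., 2026. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.
\item Mao, X., Zhang, J., 2023. On the power of SVD in the stochastic block model. arXiv:2309.15322.
\item Qin, T., Rohe, K., 2013. Regularized spectral clustering under the degree-corrected stochastic blockmodel. Adv.\ Neural Inf.\ Process.\ Syst.\ 26.
\item Rohe, K., Chatterjee, S., Yu, B., 2011. Spectral clustering and the high-dimensional stochastic blockmodel. Ann.\ Statist.\ 39, 1878--1915.
\item Su, L., Wang, W., Zhang, Y., 2020. Strong consistency of spectral clustering for stochastic block models. IEEE Trans.\ Inform.\ Theory 66, 324--338. Numbering follows arXiv:1710.06191.
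\item Talagrand, M., 1996. New concentration inequalities in product spaces. Invent.\ Math.\ 126, 505--563.
\item Zhang, A.Y., 2024. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289.
\item Zhou, Z., 2026. Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.
\end{list}}

\end{document}
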